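\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\HH}{\mathcal H}
\newcommand{\DD}{\mathcal D}
\newcommand{\Var}{\operatorname{Var}}

\title{Corrected Equations of States in Statistical Learning\\
when the Optimal Distribution Need Not Be Unique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equations of states express the average Bayes and Gibbs generalization
losses by the training losses and the functional variance, with an error
$o(1/n)$. Their known proofs need a variance condition which forces the best
approximation of the true distribution to be unique. In this paper we study
analytic learning machines without that condition. For continuous data, the
set of optimal distributions may be arbitrary. We prove that the equations,
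corrected by a third posterior cumulant, hold with error
$O(n^{-3/2+\epsilon})$, and that the exponent $3/2$ is best possible. We also
compute the limit of the correction and show that it can be nonzero. Hence the
original equations are false in general, except for the Bayes equation at
inverse temperature one. For discrete data even that equation can fail, at
order $n^{-1/2}$. Lastly, we construct equations of states whose error is
smaller than any prescribed power of $1/n$.
\end{abstract}

\section{Introduction}

A learning machine used in practice seldom contains the true distribution. If
it has hidden units, its set of distributions is usually not convex either, so
several different distributions may approximate the truth equally well. A user
cannot tell in advance whether this happens. A formula for estimating the
generalization loss should therefore cover this case.

Watanabe's equations of states are the basis of the widely applicable
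information criterion (WAIC). He proved them for a parametrizable and singular
case in \cite{singular}, and for a nonparametrizable and regular case in
\cite[Theorem 1]{regular}. From these two results he concluded that no
condition on the true distribution is needed. Both cases, however, share the
following two properties.\\
(1) The log density ratio to the optimal distribution has a {\it relatively
finite variance}: its second moment is bounded by a constant times its mean.\\
(2) The {\it optimal distribution is unique}, although the optimal parameter
need not be.

The first property implies the second. The equations were later extended to
analytic models with the first property \cite{renorm,cv}. Nagayasu and
Watanabe \cite{nagayasu} studied the free energy when there are finitely many
optimal distributions. They left the behavior of WAIC open, both in that case
and when the variance condition is dropped altogether.

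In this paper we remove (1), and for continuous data we remove (2) as well.
There are three results. Firstly, with one additional term, the equations of
states hold with error $O(n^{-3/2+\epsilon})$. Secondly, the additional term
has an explicit limit at order $1/n$, which decides exactly when the original
equations are true. In particular, the usual WAIC remains unbiased to order
$1/n$, whereas its Gibbs and tempered versions need not. Thirdly, finitely many
posterior cumulants give an estimator whose bias has arbitrarily high order.

The difficulty is that, without uniqueness, the posterior distribution can be
divided between distant optima with probability of order $n^{-1/2}$. Its higher
cumulants are then no smaller in mean absolute value than its variance. We show
that they cancel when averaged over training samples.

The paper is arranged as follows. Section 2 gives the framework and reviews
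earlier work. Section 3 states three theorems. Section 4 collects lemmas, whose
proofs are placed in the Appendix, and Section 5 derives the theorems from them.
Section 6 examines sharpness by examples, and Section 7 concludes.

\section{Background}

\subsection{Bayes learning}

Let the test sample $X=X_0$ and the training samples $X_1,\dots,X_n$ be
independent, with a common true distribution on a set
$\mathcal X\subset{\bf R}^N$. Let $p(x|w)$ be a learning machine, that is, a
density with respect to a fixed measure for each $w\in W\subset{\bf R}^d$. Let
$\varphi$ be a prior probability measure on $W$. For a fixed inverse
temperature $0<\beta<\infty$, we write $E_w$ for the average over the posterior
distribution, which is proportional to
$\prod_{i=1}^np(X_i|w)^\beta\varphi(dw)$. The average over $X$ is $E_X$, and
the average over all samples is $E$. The Bayes and Gibbs generalization and
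training losses are
\begin{align*}
B_g&=-E_X[\log E_w[p(X|w)]],&
B_t&=-\frac1n\sum_{i=1}^n\log E_w[p(X_i|w)],\\
G_g&=-E_X[E_w[\log p(X|w)]],&
G_t&=-\frac1n\sum_{i=1}^nE_w[\log p(X_i|w)].
\end{align*}
For $k=2,3$, put
\[
V_k=\sum_{i=1}^nE_w\Bigl[\bigl(\log p(X_i|w)-E_w[\log p(X_i|w)]\bigr)^k\Bigr].
\]
Then $V=V_2$ is the functional variance, and $V_3/n$ is the third functional
cumulant of \cite{cv}.

Let $L(w)=-E_X[\log p(X|w)]$. Denote its minimum by $L_0$ and its set of
minimizers by $W_0$. We fix any $w_0\in W_0$ and define
\[
K(w)=L(w)-L_0,\qquad \ell(x,w)=\log p(x|w)-\log p(x|w_0).
\]

\subsection{Conditions and notations}

We assume the following three conditions.
\begin{itemize}
\item[(A1)] $W$ is compact. There is an open set $U\subset{\bf C}^d$ containing
$W$ to which $\log p(x|w)$ extends, measurably in $x\in\mathcal X$ and
holomorphically in $w$. All moments of $\sup_{w\in U}|\log p(X|w)|$ are finite.
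\item[(A2)] There are $c_0,d_0>0$ such that
$\varphi(\{w':|w'-w|\le\rho\})\ge c_0\rho^{d_0}$ for all $w\in W$ and
$0<\rho\le1$.
\item[(A3)] At least one of the following holds.
\begin{itemize}
\item[(a)] {\it Continuous case.} $\mathcal X$ is open and connected, and
$\log p(x|w)$ is real analytic on $\mathcal X\times U$. On some open ball
$B\subset\mathcal X$, the true distribution is bounded below by a positive
multiple of Lebesgue measure.
\item[(b)] {\it Unique case.} $W$ is semianalytic, and $p(X|w)=p(X|w_0)$ almost
surely for each $w\in W_0$.
\end{itemize}
\end{itemize}

\noindent{\bf Remark.}
Condition (A2) holds for a density bounded below on a convex body, and for
positive weights on a finite set. The lower bound in (a) holds as soon as the
true density is positive and continuous at one point. Case (a) imposes nothing
on $W_0$ or on the behavior of $K$ near it. Case (b) allows discrete data, and
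its uniqueness requirement holds in parametrizable and in regular cases. If
both cases apply, we use (a).
\vskip3mm

We write $O(n^{-\infty})$ for a quantity that is $O(n^{-k})$ for every $k$.
The constants $C$ and $c$ do not depend on $n$.

Fix a bounded open set $U'\supset W$ with closure in $U$. Let $\HH$ be the space
of square integrable holomorphic functions on $U'$ which are real on $W$. It is
a separable real Hilbert space with inner product
$(g,h)=\operatorname{Re}\int_{U'}g\bar h$. By Cauchy's estimates, convergence
in $\HH$ implies locally uniform convergence, and $C\|h\|$ bounds both the
supremum of $|h|$ and the Lipschitz constant of $h$ on $W$. Put
\[
\ell_i=\ell(X_i,\cdot),\qquad Y_i=\ell_i+K,\qquad Y=Y_0,\qquad
S_m=\sum_{i=1}^m\ell_i,\qquad \xi_m=\frac1{\sqrt m}\sum_{i=1}^mY_i .
\]
The $Y_i$ are centered elements of $\HH$ with moments of all orders. Hence every
moment of $\|\xi_m\|$ is bounded in $m$. Diagonalizing the covariance operator
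gives
\[
Y=\sum_{a\ge1}u_a(X)h_a,\qquad h_a=E_X[u_a(X)Y],\qquad \sigma_a=\|h_a\|>0 .
\]
Here the $u_a(X)$ are centered and orthonormal, the $h_a$ are orthogonal, and
$\sigma_1\ge\sigma_2\ge\cdots$. The sum may be finite. Let $\HH_0$ be the closed
span of the $h_a$. Note that $K$ need not belong to $\HH_0$.

\subsection{Previously known cases}

The results recalled here are not used in our proofs. The equations of states
are
\begin{align}
E[B_g]&=E[B_t]+\frac\beta nE[V]+o\Bigl(\frac1n\Bigr),\label{eq:oldB}\\
E[G_g]&=E[G_t]+\frac\beta nE[V]+o\Bigl(\frac1n\Bigr).\label{eq:oldG}
\end{align}
They are known under the variance condition $E_X[\ell(X,w)^2]\le CK(w)$
\cite{singular,regular,renorm,cv}. Under that condition the $k$th functional
cumulant is $O_p(n^{-k/2})$ for $k=2,3,4$ \cite{cv}, and for $\beta=1$ the error
of eq.(\ref{eq:oldB}) is stated in \cite{prior} as $O(n^{-2})$. For one example
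with a unique optimum but without the variance condition, the equations were
derived with error $o(n^{-2/3})$ in \cite{renorm}.

With finitely many optimal distributions, each satisfying the variance
condition locally, the free energy has a term of order $\sqrt n$
\cite{nagayasu}. If $E[B_g]$ has an asymptotic expansion at $\beta=1$, it then
has a term of order $n^{-1/2}$.

Third cumulants have appeared before in this subject. Watanabe \cite{cv} found
$\beta(1-\beta)V_3/(2n)$ as the leading difference between cross validation and
WAIC. Kariya \cite{kariya}, following work of Iba and Yano, used the
corresponding term to correct the Gibbs leave-one-out loss in parametrizable
cases. In those settings the term is $O_p(n^{-3/2})$ and does not affect
eqs.(\ref{eq:oldB}) and (\ref{eq:oldG}). Thus the form of our correction is
known. What is new is the bound on the remainder, and the fact that the
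correction can be of order $1/n$.

\section{Main Results}

\subsection{Equations of states}

\begin{Theorem}\label{th:main}
Assume {\rm(A1)--(A3)}. For every $\epsilon>0$,
\begin{align}
E[B_g]&=E[B_t]+\frac\beta nE[V]+\frac{\beta(1-\beta)}{2n}E[V_3]
+O(n^{-3/2+\epsilon}),\label{eq:newB}\\
E[G_g]&=E[G_t]+\frac\beta nE[V]-\frac{\beta^2}{2n}E[V_3]
+O(n^{-3/2+\epsilon}).\label{eq:newG}
\end{align}
In particular, at $\beta=1$ the criterion $B_t+V/n$ has bias
$O(n^{-3/2+\epsilon})$.
\end{Theorem}

Example 2 in Section 6 shows that $3/2$ cannot be increased. Example 3 shows
that (A3) cannot be omitted.

\subsection{Comparison with the original equations}

Let $g_1,g_2,\dots$ be independent standard normal variables. Then
$\xi=\sum_ag_ah_a$ is the centered gaussian process with the covariance of
$\ell(X,\cdot)$. Define
\[
M=\max_{w\in W_0}\xi(w),\qquad
H_{abc}=g_ag_bg_c-\delta_{ab}g_c-\delta_{ac}g_b-\delta_{bc}g_a,
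\]
and
\begin{equation}\label{eq:kappa}
\kappa=\sum_{a,b,c}E_X[u_au_bu_c]\;E[H_{abc}M].
\end{equation}
This is six times the formal first Edgeworth coefficient of the expected
maximum over $W_0$. It involves neither $\beta$ nor $\varphi$.

\begin{Theorem}\label{th:limit}
Assume {\rm(A1)--(A3)}. The series {\rm(\ref{eq:kappa})} converges absolutely,
and $\beta^2E[V_3]\to\kappa$. Consequently,
\begin{align*}
E[B_g]&=E[B_t]+\frac\beta nE[V]+\frac{(1-\beta)\kappa}{2\beta n}
+o\Bigl(\frac1n\Bigr),\\
E[G_g]&=E[G_t]+\frac\beta nE[V]-\frac{\kappa}{2n}+o\Bigl(\frac1n\Bigr).
\end{align*}
Thus eq.{\rm(\ref{eq:oldB})} holds if and only if $\beta=1$ or $\kappa=0$, and
eq.{\rm(\ref{eq:oldG})} holds if and only if $\kappa=0$.
\end{Theorem}

\noindent{\bf Remark.}
If the optimal distribution is unique, then $M=0$ and we recover the original
equations. If there are exactly two optimal distributions, given by $w_0$ and
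$w_1$, then $M=(\xi(w_1)+|\xi(w_1)|)/2$. Since $H_{abc}$ is orthogonal to linear
functions and to even functions, again $\kappa=0$. With three optimal
distributions $\kappa$ can be nonzero, as Example 1 shows.

\subsection{Equations of states of arbitrary order}

For a function $g$ on $W$ and a set $I\subset\{1,\dots,n\}$, put
\[
C_k[g]=\sum_{l=1}^k\frac1{l!}\frac{d^l}{dt^l}\log E_w[e^{tg(w)}]\Big|_{t=0},
\qquad P_I(w)=\sum_{i\in I}\log p(X_i|w).
\]
We define the criterion
\[
\mathcal W_k=\sum_{j=1}^k\frac{(-1)^j\binom kj}{j\binom nj}
\sum_{|I|=j}\sum_{i\in I}
\Bigl\{C_k[P_{\{i\}}-\beta P_I]-C_k[-\beta P_I]\Bigr\}.
\]
It is a linear combination of joint posterior cumulants, of order at most $k$,
of the functions $\log p(X_i|w)$. Its coefficients depend only on $n$, $k$, and
$\beta$, and it uses only the posterior distribution of the full sample.
Extrapolation in the sample size is the idea of the jackknife
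\cite{quenouille}. See \cite{iba} for jackknife corrections by posterior
cumulants.

\begin{Theorem}\label{th:all}
Assume {\rm(A1)--(A3)}. There is $\gamma>0$ such that, for all $k\ge3$ and
$\epsilon>0$,
\[
E[B_g]=E[\mathcal W_k]+O(n^{-3/2-(k-3)\gamma+\epsilon}).
\]
In the continuous case one can take $\gamma=1/4$, whatever the singularities.
\end{Theorem}

\section{Preparation of Proof}

The six lemmas of this section are proved in the Appendix.

\subsection{Finite interpolation}

Firstly, we choose a set of convenient directions in $\HH$. In case (a), let
$\DD$ consist of the functions
\begin{equation}\label{eq:D}
e=\int\eta(x)\,\frac{\partial\ell}{\partial x_k}(x,\cdot)\,dx
\qquad(\eta\in C_c^\infty(B),\ 1\le k\le N).
\end{equation}
In case (b), let $\DD=\{h_1,h_2,\dots\}$.

\begin{Lemma}\label{lem:interp}
{\rm(1)} $\sigma_a=O(a^{-\infty})$, and the closed span of $\DD$ is $\HH_0$.\\
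{\rm(2)} For every $J\ge1$ there are a constant $C$ and a finite vector
$e=(e_1,\dots,e_{J'})$ of elements of $\DD$ such that
\begin{equation}\label{eq:interp}
\Bigl|\sum_{i=1}^Jt_i\{h(v_i)-h(v_0)\}\Bigr|
\le C\|h\|\,\Bigl|\sum_{i=1}^Jt_i\{e(v_i)-e(v_0)\}\Bigr|
\end{equation}
for all $h\in\HH_0$, $t\in{\bf R}^J$, and $v_0,\dots,v_J\in W$.
\end{Lemma}

\subsection{Localized posterior distribution}

Secondly, we restrict the parameter to nearly optimal points. Fix
$0<\epsilon<1/14$ and put
\[
\omega=n^{-1/2+\epsilon},\qquad W_n=\{w\in W:K(w)\le\omega\},\qquad
F(s)=\frac1\beta\log\int_{W_n}e^{\beta s(w)}\varphi(dw)
\]
for $s\in\HH$. For a bounded Borel function $f(v_0,\dots,v_j)$, let
$\langle f\rangle=\langle f\rangle_s$ be its average when the $v_i$ are
independent with law proportional to $e^{\beta s}\varphi$ on $W_n$. The variance
under this law is $\Var_s$.

Let $\partial_h$ be the derivative with respect to $s$ in the direction $h$, and
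write $D^kG[h^1,\dots,h^k]=\partial_{h^1}\cdots\partial_{h^k}G$. Then $D^kF$ is
$\beta^{k-1}$ times the $k$th joint cumulant. Direct differentiation gives the
usual replica formula
\begin{equation}\label{eq:replica}
\partial_h\langle f\rangle
=\beta\Bigl\langle f\cdot\Bigl(\sum_{i=0}^jh(v_i)-(j+1)h(v_{j+1})\Bigr)\Bigr\rangle .
\end{equation}
By iteration,
\begin{equation}\label{eq:crude}
\bigl|D^k\langle f\rangle[h^1,\dots,h^k]\bigr|
\le C\langle|f|\rangle\prod_{i=1}^k\sup_{W_n}|h^i|\qquad(h^i\in\HH).
\end{equation}
In particular, each derivative of $F$ of positive order is bounded uniformly in
$s$ and $n$.

\begin{Lemma}\label{lem:local}
Let $F^\circ$ be defined like $F$ with $W$ in place of $W_n$. Let
$s=\sum_{i=0}^nt_i\ell_i$, where the constants $t_i$ are bounded and all but a
bounded number of them equal $1$. For each $k\ge1$, all moments of the norm of
$D^kF(s)-D^kF^\circ(s)$, as a multilinear form on $\HH$, are $O(n^{-\infty})$
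uniformly in such $t_i$.
\end{Lemma}

\subsection{Averages over training samples}

Thirdly, we estimate derivatives after averaging. For a functional $G$ on $\HH$,
define
\[
T_mG(s)=E[G(s+S_m)],\qquad A_aG(s)=E_X[u_a(X)G(s+Y)],\qquad
\partial_a=\partial_{h_a}.
\]
These operators commute with each other and with every $\partial_h$. Put
\[
\|G\|_{(k)}=\sup\bigl\{|D^kG(s)[h^1,\dots,h^k]|\;:\;
s\in\HH,\ h^i\in\HH_0,\ \|h^i\|\le1\bigr\}.
\]
Only directions in $\HH_0$ are used in this seminorm. We write
\[
D^kG\prec\alpha_n
\]
if for each $\tau>0$ there is $C$ such that $\|T_mG\|_{(k)}\le C\alpha_n$ for all
large $n$ and all $m\ge\tau n$. For $k=0$ we write $G\prec\alpha_n$. Since
$E_X[u_a]=0$ and $E_X[u_aY]=h_a$, Taylor's formula gives
\begin{equation}\label{eq:Ataylor}
\|A_aG-\partial_aG\|_{(0)}
\le\frac12E_X\Bigl[|u_a|\sup_s|D^2G(s)[Y,Y]|\Bigr]\le C\|G\|_{(2)} .
\end{equation}

The next lemma says that if every derivative gains some power of $n$, then
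$\partial_a$ gains $n^{-1/2}$.

\begin{Lemma}\label{lem:boot}
Let $G$ be obtained from $F$ by finitely many operators $\partial_h$ and $A_b$.
Let $k\ge0$ and $\gamma>0$, and suppose that
$D^{k+j}G\prec\alpha_nn^{-j\gamma}$ for all $j\ge0$. Then, for all $j\ge0$,
\[
D^{k+j}A_aG\prec\alpha_nn^{-1/2-j\gamma},\qquad
D^{k+j}\partial_aG\prec\alpha_nn^{-1/2-j\gamma}.
\]
The constants do not depend on $a$, and they depend on $G$ only through the
constants of the hypothesis.
\end{Lemma}

Its hypothesis is supplied by the following lemma, which is the central
estimate of the paper.

\begin{Lemma}\label{lem:gain}
Put $Q(s)=\sup\{\Var_s(h):h\in\HH_0,\|h\|\le1\}$. There is $\gamma\in(0,1/4]$,
independent of $\epsilon$ and equal to $1/4$ in case {\rm(a)}, such that
\begin{align}
Q&\prec n^{-1/2},\label{eq:Q}\\
D^kF&\prec n^{-1/2-(k-2)\gamma}&&(k\ge2),\label{eq:gainF}\\
D^k\partial_K^rF&\prec\omega^rn^{-k\gamma}&&(k\ge0,\ r\ge1).\label{eq:gainK}
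\end{align}
\end{Lemma}

Let each $R_a$ stand for either $\partial_a$ or $A_a$. Applying Lemma
\ref{lem:boot} repeatedly, we obtain, uniformly in $a_1,\dots,a_l$,
\begin{align}
D^kR_{a_1}\cdots R_{a_l}F&\prec n^{-(l+1)/2-(k-2)\gamma}&&(k\ge2),\label{eq:mixF}\\
D^kR_{a_1}\cdots R_{a_l}\partial_K^rF&\prec\omega^rn^{-l/2-k\gamma}
&&(k\ge0,\ r\ge1).\label{eq:mixK}
\end{align}
From these we pass to the random directions $\ell_i$.

\begin{Lemma}\label{lem:random}
Let $\Phi=T_{n-j}F$ with $j$ fixed. For $k\ge4$ and any indices
$i_1,\dots,i_k$, not necessarily distinct,
\begin{equation}\label{eq:high}
E\Bigl[\sup_s|D^k\Phi(s)[\ell_{i_1},\dots,\ell_{i_k}]|\Bigr]
=O(n^{-3/2-(k-4)\gamma+(k+3)\epsilon}).
\end{equation}
Moreover,
\begin{equation}\label{eq:third}
E\Bigl[\sup_s|D^3\Phi(s)[\ell_0,\ell_0,K]|\Bigr]=O(n^{-3/2+6\epsilon}).
\end{equation}
\end{Lemma}

One second derivative needs a separate argument.

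\begin{Lemma}\label{lem:KK}
$\partial_K^2T_{n-1}F(0)=O(n^{-3/2+\epsilon})$.
\end{Lemma}

\section{Proofs}

\subsection{Proof of Theorem \ref{th:main}}

We use a two-variable form of the generating function of \cite{renorm}. With
the deterministic functional $\Phi=T_{n-1}F$, put
\[
\Theta(t,t')=E[\Phi(t\ell_0+t'\ell_1)],\qquad \psi(t)=\Theta(t,0)=\Theta(0,t).
\]
For $i=0,\dots,n$ we have
\[
\log E_w[e^{\ell_i}]=\beta\int_0^{1/\beta}DF^\circ(S_n+t\ell_i)[\ell_i]\,dt .
\]
Hence exchangeability and Lemma \ref{lem:local} give, up to $O(n^{-\infty})$,
\begin{align*}
E[B_g]&=L_0-\beta\int_0^{1/\beta}\Theta_t(t,1)\,dt,&
E[G_g]&=L_0-\Theta_t(0,1),\\
E[B_t]&=L_0-\beta\int_0^{1/\beta}\psi'(1+t)\,dt,&
E[G_t]&=L_0-\psi'(1),\\
E[V]&=n\psi''(1)/\beta,& E[V_3]&=n\psi'''(1)/\beta^2,
\end{align*}
where subscripts of $\Theta$ denote partial derivatives.

Firstly, we have
\begin{align*}
\Theta_{tt'}(0,0)&=\partial_K^2\Phi(0),\\
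\Theta_{ttt'}(t,0)=\Theta_{tt't'}(0,t)&=-E[D^3\Phi(t\ell_0)[\ell_0,\ell_0,K]],\\
\Theta_{ttt't'}(t,t')&=E[D^4\Phi(t\ell_0+t'\ell_1)[\ell_0,\ell_0,\ell_1,\ell_1]].
\end{align*}
By Lemmas \ref{lem:random} and \ref{lem:KK}, all of these are
$O(n^{-3/2+7\epsilon})$ uniformly. Integration gives the same bound for
$\Theta_{tt'}$ on bounded sets. Therefore, for bounded $t$,
\[
\Theta_t(t,1)=\psi'(t)+O(n^{-3/2+7\epsilon}).
\]

Secondly, eq.(\ref{eq:high}) gives $\psi^{(4)}(t)=O(n^{-3/2+7\epsilon})$
uniformly. Expanding $\psi''$ at $1$ and integrating over $[t,1+t]$, we obtain
\[
\psi'(1+t)-\Theta_t(t,1)=\psi''(1)+\Bigl(t-\frac12\Bigr)\psi'''(1)
+O(n^{-3/2+7\epsilon}).
\]
Since $\epsilon$ is arbitrarily small, the value at $t=0$ gives
eq.(\ref{eq:newG}), and the average over $0\le t\le1/\beta$ gives
eq.(\ref{eq:newB}).

\subsection{Proof of Theorem \ref{th:limit}}

We keep $\Phi$ and $\psi$ as above. Since $7\epsilon<1/2$, we have
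$\psi'''(1)=\psi'''(0)+o(1/n)$. Substitute $\ell_0=Y-K$ in $\psi'''(0)$. By
$E[Y]=0$, eq.(\ref{eq:third}), and $\partial_K^3\Phi=O(\omega^3)$, the terms
containing $K$ contribute $o(1/n)$. Hence
\begin{equation}\label{eq:series}
\beta^2E[V_3]=nE[D^3\Phi(0)[Y,Y,Y]]+o(1)
=\sum_{a,b,c}E_X[u_au_bu_c]\;n\,\partial_a\partial_b\partial_c\Phi(0)+o(1).
\end{equation}

Firstly, we find a summable bound for this series. By symmetry, let
$a\le b\le c$. Eq.(\ref{eq:mixF}) with $k=2$ and $l=1$ gives
$n|\partial_a\partial_b\partial_c\Phi(0)|\le C\sigma_b\sigma_c$. Since
$|\sigma_cu_c|\le\|Y\|$, interpolation between $L^2$ and $L^8$ gives
$\|\sigma_cu_c\|_{L^4}\le C\sigma_c^{1/3}$. By H\"older's inequality, the term
with indices $a,b,c$ is bounded by
\[
C\|u_a\|_{L^2}\|\sigma_bu_b\|_{L^4}\|\sigma_cu_c\|_{L^4}\le C\sigma_c^{1/3}.
\]
This does not depend on $n$, and $\sum_cc^2\sigma_c^{1/3}<\infty$ by Lemma
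\ref{lem:interp}.

Secondly, we find the limit of each term. Replace
$\partial_a,\partial_b,\partial_c$ by $A_a,A_b,A_c$ one at a time. By
eq.(\ref{eq:Ataylor}) and eq.(\ref{eq:mixF}) with $k=l=2$, each replacement has
error $O(n^{-3/2})$. Put $m=n+2$ and
\[
M_n=\frac1{\sqrt m}F\bigl(\sqrt m\,\xi_m-(n-1)K\bigr),\qquad
U_n=\frac1{m^{3/2}}\sum_{i,j,k}u_a(X_i)u_b(X_j)u_c(X_k),
\]
where the sum is over distinct $i,j,k\in\{1,\dots,m\}$. By exchangeability,
\[
A_aA_bA_c\Phi(0)=\sqrt m\,E[u_a(X_1)u_b(X_2)u_c(X_3)M_n]
=\frac{m}{(m-1)(m-2)}E[U_nM_n].
\]

By compactness, $\sup_{w\in W_n}\operatorname{dist}(w,W_0)\to0$. Thus
\[
M_n\le\max_{W_n}\xi_m\le\max_{W_0}\xi_m+o(1)\|\xi_m\|.
\]
For a lower bound, restrict the integral to the points of $W$ within distance
$1/n$ of a maximizer of $\xi_m$ on $W_0$. There $K\le C/n$, so these points lie
in $W_n$ for large $n$. By (A2),
\[
M_n\ge\max_{W_0}\xi_m-Cn^{-1/2}(\log n+\|\xi_m\|).
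\]
The central limit theorem in $\HH$ gives $\xi_m\to\xi$ in law, and
$m^{-1/2}\sum_iu_a(X_i)=(\xi_m,h_a)/\sigma_a^2$. Write $U_n$ as the product of
three such sums minus the terms with coinciding indices. The law of large
numbers then shows that $(U_n,M_n)\to(H_{abc},M)$ in law. Since $E[U_n^2]\le6$
and $E[M_n^4]$ is bounded, the products $U_nM_n$ are uniformly integrable. Hence
\[
n\,\partial_a\partial_b\partial_c\Phi(0)\to E[H_{abc}M].
\]
Dominated convergence in eq.(\ref{eq:series}) proves the first assertion of the
theorem. The others follow from Theorem \ref{th:main}.

\subsection{Proof of Theorem \ref{th:all}}

Now let $\Phi=T_{n-k}F$ and
$\Theta(t_0,\dots,t_k)=E[\Phi(\sum_{i=0}^kt_i\ell_i)]$. By eq.(\ref{eq:high}),
every partial derivative of $\Theta$ of order $k+1$ is uniformly $O(\alpha_n)$,
where
\[
\alpha_n=n^{-3/2-(k-3)\gamma+(k+4)\epsilon}.
\]
Let $b_m$ be the value of $E[B_g]$ for $m$ training samples. By Lemma
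\ref{lem:local} and the symmetry of $\Theta$,
\begin{equation}\label{eq:diff}
\sum_{j=0}^k(-1)^j\binom kjb_{n-j}
=-\beta\int_{[0,1/\beta]\times[0,1]^k}
\frac{\partial^{k+1}\Theta}{\partial t_0\cdots\partial t_k}\,dt+O(n^{-\infty})
=O(\alpha_n).
\end{equation}

Let $1\le j\le k$ and $I=\{1,\dots,j\}$. Let $z$ be the point with
$t_0=\dots=t_j=0$ and all other coordinates equal to $1$. Let $z'$ be obtained
from $z$ by setting $t_1=1/\beta$. Then
\[
b_{n-j}=L_0-\beta\{\Theta(z')-\Theta(z)\}+O(n^{-\infty}).
\]
Replace $\Theta$ by its Taylor polynomial of degree $k$ at $(0,1,\dots,1)$. The
error is $O(\alpha_n)$. By Lemma \ref{lem:local}, its derivatives of order $l$
at that point are, up to $O(n^{-\infty})$, the expected joint cumulants of the
$\ell_i$ under $E_w$ multiplied by $\beta^{l-1}$. The terms $\log p(X_i|w_0)$
affect only first cumulants and account for $L_0$. Thus
\[
b_{n-j}=-E\bigl[C_k[P_{\{1\}}-\beta P_I]-C_k[-\beta P_I]\bigr]+O(\alpha_n).
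\]
Substitution in eq.(\ref{eq:diff}) gives $b_n=E[\mathcal W_k]+O(\alpha_n)$. As
$\epsilon$ is arbitrarily small, the theorem follows.

\section{Discussion}

We examine in turn the correction term, the exponent of the error, and the
conditions.

Firstly, the correction is needed even in a one-parameter model whose Hessian is
positive at every optimal point.

\vskip3mm\noindent{\bf Example 1.}
Let $\varphi$ be uniform on $W=[-\pi,\pi]$. Let $p(x|w)$ be the normal density on
${\bf R}^2$ with identity covariance and mean
\[
\mu(w)=(2-\cos3w)(\cos w,\sin w).
\]
Let the true distribution be the equal mixture of three normal distributions
with means $\mu(0)$, $\mu(\pm2\pi/3)$ and covariance one half of the identity.
Conditions (A1), (A2), and (A3)(a) hold. The variable $X$ has mean zero and
identity covariance. Hence $K(w)=(|\mu(w)|^2-1)/2$ and
$W_0=\{0,\pm2\pi/3\}$.

With $w_0=0$ we have $Y(w)=X\cdot(\mu(w)-\mu(0))$. The sum (\ref{eq:kappa}) is
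invariant under orthogonal changes of basis, so we may take the two coordinates
of $X$ as $u_1,u_2$. Write $g=\rho(\cos\theta,\sin\theta)$. By the threefold
symmetry, $E_X[|X|^2X]=0$, and therefore
\[
\sum_{a,b,c}E_X[u_au_bu_c]H_{abc}=E_X[(g\cdot X)^3]=\frac{\rho^3}4\cos3\theta .
\]
Also $M=\rho\max_j\cos(\theta-2\pi j/3)-g_1$, where the term $g_1$ does not
contribute to $\kappa$. Since $E[\rho^4]=8$,
\[
\kappa=\frac84\cdot\frac3{2\pi}\int_{-\pi/3}^{\pi/3}\cos3\theta\cos\theta\,d\theta
=\frac{3\sqrt3}{8\pi}.
\]
By Theorem \ref{th:limit}, eq.(\ref{eq:oldG}) fails for every $\beta$, and
eq.(\ref{eq:oldB}) fails for every $\beta\ne1$.
\vskip3mm

Secondly, the exponent $3/2$ is attained. In particular, the error $O(n^{-2})$
recalled in Section 2.3 does not extend to the present setting.

\vskip3mm\noindent{\bf Example 2.}
Let $\beta=1$, let $\varphi$ be uniform on $W=\{-1,1\}$, and let
$p(x|w)=b(x)e^{wx}$ for real $x$. Assume that $X$ is bounded and symmetric, with
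variance one and characteristic function $\chi$. Put $\Gamma(y)=\log\cosh y$ and
$Z_m=X_1+\dots+X_m$. The error of eq.(\ref{eq:newB}) is
\begin{align*}
\mathcal E_n&=E[B_g-B_t-V/n]\\
&=E[\Gamma(Z_{n-1}+2X)]-E[\Gamma(Z_{n+1})]-E[X^2\Gamma''(Z_{n-1}+X)].
\end{align*}
The Fourier representation of $1/\cosh^2y$ is
\[
\Gamma''(y)=\int_{\bf R}\phi(t)\cos(ty)\,dt,\qquad
\phi(t)=\frac t{2\sinh(\pi t/2)}.
\]
Hence $\Gamma(y)=\int\phi(t)t^{-2}(1-\cos ty)\,dt$, and
\begin{equation}\label{eq:fourier}
\mathcal E_n=\int_{\bf R}\phi(t)\chi(t)^{n-1}
\Bigl\{\frac{\chi(t)^2-\chi(2t)}{t^2}+\chi''(t)\Bigr\}dt .
\end{equation}
The expression in braces is bounded, and near zero it equals
$(3-E_X[X^4])t^2/12+O(t^4)$.

Now let $p(x|w)$ be the normal density with mean $w$ and variance one, and let
$X$ be uniform on $[-\sqrt3,\sqrt3]$. Then (A1), (A2), and (A3)(a) hold, and
$E_X[X^4]=9/5$. Outside any neighborhood of zero, $|\chi|$ is bounded away from
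one. Since $\phi(0)=1/\pi$, Laplace's method gives
\[
n^{3/2}\mathcal E_n\to\frac1{10\pi}\int_{\bf R}t^2e^{-t^2/2}dt
=\frac1{5\sqrt{2\pi}} .
\]

Lastly, if the data are discrete and the optimum is not unique, then the usual
WAIC can itself fail.

\vskip3mm\noindent{\bf Example 3.}
In Example 2, take instead $X$ uniform on $\{-1,1\}$ and
$p(x|w)=e^{wx}/(2\cosh1)$. Conditions (A1) and (A2) hold, but (A3) does not. Now
$\chi(t)=\cos t$, and the braces in eq.(\ref{eq:fourier}) equal
$t^{-2}\sin^2t-\cos t$. We apply Laplace's method at each multiple of $\pi$.
The contributions can be summed because $\phi$ decays exponentially. Along even
$n$,
\[
\sqrt n\,\mathcal E_n\to-\sqrt{2\pi}\sum_{j\ne0}\phi(j\pi)<0 .
\]

Some questions remain. We have not removed the factor $n^\epsilon$ from Theorem
\ref{th:main}, and we do not claim that $\gamma=1/4$ is optimal in Theorem
\ref{th:all}. Data with both discrete and continuous coordinates are covered in
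general only by the unique case.

\section{Conclusion}

We have proved corrected equations of states for analytic learning machines
without the variance condition and, for continuous data, without uniqueness of
the optimal distribution. Their error has the sharp exponent $3/2$, and further
posterior cumulants reduce the error of the Bayes equation to any order. The
original equations miss a term proportional to $\kappa/n$. Only the Bayes
equation at $\beta=1$ is free of this term for all the true distributions
considered here.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:interp}}

(1) Multiply $Y$ by a smooth cutoff function which equals one on $U'$ and has
compact support in $U$. Regard the product as a periodic function on a large
cube in ${\bf R}^{2d}$. By Cauchy's estimates, each of its derivatives is
bounded by $C\sup_U|Y|$. Truncate its Fourier series, restrict to $U'$, and
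project onto $\HH$. For every $k$, this shows that $Y$ lies within
$C_km^{-k}\sup_U|Y|$ of a fixed subspace of dimension at most $m$. The least
mean squared distance from $Y$ to such a subspace is $\sum_{a>m}\sigma_a^2$.
Hence $\sigma_a=O(a^{-\infty})$.

The assertion on $\DD$ is trivial in case (b). In case (a), let $h\in\HH$. The
function $x\mapsto(h,\ell(x,\cdot))$ is real analytic on $\mathcal X$. By
eq.(\ref{eq:D}), $h\perp\DD$ if and only if this function is constant on $B$.
If so, it is constant on the connected set $\mathcal X$. Conversely, if it is
almost surely constant, then it is constant on $B$ by the lower bound in (a).
Since almost sure constancy means $h\perp\HH_0$, the sets $\DD$ and $\HH_0$ have
the same orthogonal complement.

(2) We use two facts from \cite[Section 6.3]{hormander}. The ring of germs of
holomorphic functions at a point is Noetherian. Its ideals are closed, in the
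sense that if holomorphic functions converge locally uniformly on a fixed
neighborhood of the point and their germs lie in an ideal, then so does the germ
of the limit.

Let $\Psi_h(t,v)=\sum_it_i\{h(v_i)-h(v_0)\}$, which is holomorphic on
${\bf C}^J\times(U')^{J+1}$. Fix a point $z$ of the compact set
$\{t\in{\bf R}^J:|t|=1\}\times W^{J+1}$. The germs at $z$ of $\Psi_e$,
$e\in\DD$, generate an ideal, and finitely many of them, say $\Psi_{e_l}$,
already generate it. By (1) and closedness, the ideal contains $\Psi_h$ for every
$h\in\HH_0$. Hence $\HH_0$ is the union, over large integers $m$, of the sets
\[
\Bigl\{h\in\HH_0\;:\;|\Psi_h|\le m\sum_l|\Psi_{e_l}|
\text{ on the ball of radius $1/m$ about $z$}\Bigr\}.
\]
These sets are closed, convex, and symmetric. By Baire's theorem, one of them
contains a ball about the origin. Thus
$|\Psi_h|\le C\|h\|\sum_l|\Psi_{e_l}|$ on a neighborhood of $z$ that does not
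depend on $h$. Take a finite subcover and collect all the $e_l$. Homogeneity in
$t$ gives eq.(\ref{eq:interp}).

\subsection{Proof of Lemma \ref{lem:local}}

Write $s=-nK+Z$. All moments of $\|Z\|/\sqrt n$ are bounded, so
$\sup_W|Z|\le n\omega/4$ outside an event of probability $O(n^{-\infty})$. Within
distance $1/n$ of $w_0$ we have $nK\le C$. Outside the exceptional event, (A2)
therefore gives
\[
\frac{\int_{W\setminus W_n}e^{\beta s}d\varphi}{\int_We^{\beta s}d\varphi}
\le Cn^{d_0}e^{-\beta n\omega/2}=O(n^{-\infty}).
\]
The left side is the total variation distance between the full and the localized
laws, and it is always at most one. Joint cumulants are polynomials in joint
moments, so the norm of $D^kF(s)-D^kF^\circ(s)$ is at most $C$ times this
distance.

\subsection{Proof of Lemma \ref{lem:boot}}

For a bounded functional $G'$, exchangeability gives
\[
T_mA_aG'(s)=E\Bigl[\frac1{m+1}\sum_{i=1}^{m+1}u_a(X_i)\;G'(s+K+S_{m+1})\Bigr].
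\]
By the Cauchy--Schwarz inequality, its absolute value is at most
$(m+1)^{-1/2}\|G'\|_{(0)}$. Split
$T_m=T_{\lfloor m/2\rfloor}T_{\lceil m/2\rceil}$, and apply this bound to the
first factor, with $G'$ a derivative of order $k+j$ of $T_{\lceil m/2\rceil}G$.
The assertion on $A_a$ follows.

For the assertion on $\partial_a$, fix $m\ge\tau n$ and put
$x_j=\sup_a\|T_m\partial_aG\|_{(k+j)}$. Let $G'$ be a derivative of order $k+j$ of
$T_mG$ in unit directions of $\HH_0$. Let
\[
Y'=\sum_{b\le n^{\gamma/3}}u_b(X)h_b .
\]
By Lemma \ref{lem:interp}, $E[\|Y-Y'\|^2]=O(n^{-\infty})$. In the middle
expression of eq.(\ref{eq:Ataylor}) for $G'$, discard the event
$\|Y\|>n^{\gamma/3}$ and replace the first $Y$ by $Y'$. Since $E_X[u_a^2]=1$, the
error is $O(n^{-\infty})\|G'\|_{(2)}=O(n^{-\infty})\alpha_n$, uniformly in $a$.
What remains is at most
\[
n^{\gamma/3}x_{j+1}\sum_{b\le n^{\gamma/3}}E_X[|u_au_b|]\le n^{2\gamma/3}x_{j+1}.
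\]
Together with the bound for $A_a$, this gives
\[
x_j\le C_j\alpha_nn^{-1/2-j\gamma}+n^{2\gamma/3}x_{j+1}.
\]
Since $\|h_a\|\le\sigma_1$, the hypothesis also gives
$x_j\le C_j\alpha_nn^{-j\gamma}$ for every $j$. Iterating $J$ times, we find
\[
x_j\le C\alpha_nn^{-j\gamma}\bigl(n^{-1/2}+n^{-J\gamma/3}\bigr).
\]
It suffices to take $J\ge3/(2\gamma)$.

\subsection{Proof of Lemma \ref{lem:gain}}

By polarization, it is enough to estimate derivatives along a single direction
$h\in\HH_0$ with $\|h\|\le1$. We use three facts in both cases. Eq.(\ref{eq:interp})
gives
\begin{equation}\label{eq:Qe}
Q\le C\langle|e(v_1)-e(v_0)|^2\rangle=2C\sum_l\Var_s(e_l).
\end{equation}
The second derivative is
\begin{equation}\label{eq:second}
\partial_h^2F=\frac\beta2\langle(h(v_1)-h(v_0))^2\rangle .
\end{equation}
Expressing a cumulant by moments, we also have
\begin{equation}\label{eq:fr}
\partial_K^rF=\langle f_r(v_0,\dots,v_{r-1})\rangle,\qquad
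|f_r|\le C\omega^r\ \text{ on }W_n^r .
\end{equation}

\vskip2mm\noindent{\bf The unique case.}
Each $h_a=E_X[u_aY]$ vanishes on $W_0$, and hence so does $h$. By the
\L ojasiewicz inequality on a compact semianalytic set \cite[Section 6]{bm},
there are $c>0$ and $\nu\ge1$ with $K(w)\ge c\operatorname{dist}(w,W_0)^\nu$ on
$W$. Since $\omega\le n^{-1/4}$, we have $\sup_{W_n}|h|\le Cn^{-\gamma}$ with
$\gamma=1/(4\nu)$.

Now eqs.(\ref{eq:crude}) and (\ref{eq:fr}) give eq.(\ref{eq:gainK}).
Eq.(\ref{eq:crude}) also gives $D^{1+j}F\prec n^{-j\gamma}$ for all $j\ge0$. By
Lemma \ref{lem:boot}, $\beta\Var_s(h_a)=\partial_a^2F\prec n^{-1/2}$, so
eq.(\ref{eq:Qe}) yields eq.(\ref{eq:Q}). Applying eq.(\ref{eq:crude}) to
eq.(\ref{eq:second}), we get $|\partial_h^kF|\le Cn^{-(k-2)\gamma}Q$. This proves
eq.(\ref{eq:gainF}).

\vskip2mm\noindent{\bf The continuous case.}
Fix $k$ and $r$, and take $e$ from Lemma \ref{lem:interp} with $J=k+r$. The proof
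has three steps.

\vskip2mm\noindent{\it Step 1: integration by parts in the data.}
We show that, for any bounded Borel $f$ of a fixed number of variables,
\begin{equation}\label{eq:ibp}
\langle|f|\rangle\prec\alpha_n\quad\Longrightarrow\quad
\partial_{e_{i_1}}\cdots\partial_{e_{i_l}}\langle f\rangle\prec\alpha_nn^{-l/2},
\end{equation}
with constants that depend on $f$ only through those of the hypothesis.
Splitting off a smooth component of a distribution and integrating by parts in
it is a known device; see \cite{bally}.

By the lower bound in (a), we can attach marks $\zeta_i\in\{0,1\}$ to the samples
so that the pairs $(X_i,\zeta_i)$ are independent and
$P(X_i\in dx,\zeta_i=1)=c\,1_B(x)dx$. Let $e'=\int\eta\,\ell'\,dx$ be an element
of $\DD$, where $\ell'$ and $\eta'$ denote derivatives in the coordinate of $x$
used in eq.(\ref{eq:D}). The variables
\[
y_i=c^{-1}\zeta_i\eta'(X_i)\in{\bf R},\qquad
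z_i=c^{-1}\zeta_i\eta(X_i)\ell'(X_i,\cdot)-e'\in\HH
\]
are bounded and centered. For a smooth functional $G$ with bounded derivative,
the derivative of $\eta(x)G(s+\ell(x,\cdot))$ in that coordinate has integral
zero. This says that
\[
E\bigl[\{(\partial_{e'}+y_i+\partial_{z_i})G\}(s+\ell_i)\bigr]=0 .
\]
Let $\bar y,\bar z$ be the averages of $y_i,z_i$ over a block of indices in
$\{1,\dots,m\}$. It follows that
\begin{equation}\label{eq:block}
E[\partial_{e'}G(s+S_m)]=-E\bigl[\{(\bar y+\partial_{\bar z})G\}(s+S_m)\bigr],
\end{equation}
and this also holds conditionally on the samples and marks outside the block.

Take $l$ disjoint blocks of size $\lfloor m/(2l)\rfloor$. Apply
eq.(\ref{eq:block}) to the $l$ derivatives in turn, using a different block for
each. By eq.(\ref{eq:crude}),
\[
|T_m\partial_{e_{i_1}}\cdots\partial_{e_{i_l}}\langle f\rangle(s)|
\le C\,E\Bigl[\langle|f|\rangle_{s+S_m}\prod_{j=1}^l(|\bar y_j|+\|\bar z_j\|)\Bigr],
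\]
where $j$ now labels the blocks. At least $m/2$ samples lie outside the blocks.
Averaging over them first bounds the factor $\langle|f|\rangle$ by $C\alpha_n$.
The other factors are independent, and each has mean $O(m^{-1/2})$. This proves
eq.(\ref{eq:ibp}).

\vskip2mm\noindent{\it Step 2: volumes of simplices.}
Let $\delta_j$ be the distance from $e(v_j)$ to the affine span of
$e(v_0),\dots,e(v_{j-1})$. Put $\Delta_0=1$ and
\[
\Delta_j(v_0,\dots,v_j)=\delta_1\cdots\delta_j .
\]
This is the volume of the parallelepiped spanned by the vectors $e(v_i)-e(v_0)$.
We prove by induction that
\begin{equation}\label{eq:volume}
\langle\Delta_j^2\rangle\prec n^{-j/2}.
\end{equation}
For $I\subset\{1,\dots,J'\}$ with $|I|=j$, let $\Lambda_I$ be the determinant of
$(e_l(v_i)-e_l(v_0))_{l\in I,\,1\le i\le j}$, and let $\Lambda_\emptyset=1$. The
Cauchy--Binet formula gives $\Delta_j^2=\sum_I\Lambda_I^2$. Let $\Sigma$ be the
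covariance matrix of $e$ under $\langle\cdot\rangle$. Since $\Lambda_I$ is also
the determinant with rows $(1,(e_l(v_i))_{l\in I})$, $0\le i\le j$,
Andr\'eief's identity gives
\begin{equation}\label{eq:andreief}
\langle\Lambda_I\Lambda_{I'}\rangle=(j+1)!\,\det\Sigma_{II'}\qquad(|I|=|I'|=j).
\end{equation}

The matrix $\beta\Sigma_{II}$ is the Jacobian matrix of
$(\langle e_l\rangle)_{l\in I}$ in the directions $(e_i)_{i\in I}$. The cofactor
matrix of a Jacobian matrix has zero divergence (Piola's identity). Hence
\[
j\beta\det\Sigma_{II}
=\sum_{i,l\in I}\partial_{e_i}\bigl(\langle e_l\rangle\operatorname{cof}_{il}\Sigma_{II}\bigr).
\]
By eq.(\ref{eq:andreief}) for $j-1$, the expression in parentheses is
$\langle f\rangle$, where
\[
f=\pm\frac1{j!}\,e_l(v_j)\,\Lambda_{I\setminus\{i\}}\Lambda_{I\setminus\{l\}},
\qquad |f|\le C\Delta_{j-1}^2 .
\]
The induction hypothesis and eq.(\ref{eq:ibp}) give
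$\det\Sigma_{II}\prec n^{-j/2}$. By eq.(\ref{eq:andreief}), summation over $I$
proves eq.(\ref{eq:volume}). The case $j=1$ and eq.(\ref{eq:Qe}) prove
eq.(\ref{eq:Q}).

\vskip2mm\noindent{\it Step 3: interpolation of the direction.}
Let $v_0,\dots,v_j$ be given, with $j<J$. By eq.(\ref{eq:interp}), the assignment
$e(v_i)-e(v_0)\mapsto h(v_i)-h(v_0)$ defines a linear functional of norm at most
$C$ on the span of these vectors. Let $\theta=\theta(v_0,\dots,v_j)$ be the vector
in this span that represents it. It is bounded, and it is a Borel function
because it is given by a Moore--Penrose inverse. The residual
\[
\tilde h(v)=h(v)-h(v_0)-\theta\cdot\{e(v)-e(v_0)\}
\]
vanishes at $v_0,\dots,v_j$. Hence
$\tilde h(v_{j+1})=\sum_{i=1}^{j+1}t_i\tilde h(v_i)$ whenever $t_{j+1}=1$.
Applying eq.(\ref{eq:interp}) and minimizing over $t_1,\dots,t_j$, we obtain
\[
|\tilde h(v_{j+1})|\le C\delta_{j+1}.
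\]
Substitution of $h=\theta\cdot e+\tilde h+\text{constant}$ in
eq.(\ref{eq:replica}) gives, for $f=f(v_0,\dots,v_j)$,
\[
\partial_h\langle f\rangle=\sum_l\partial_{e_l}\langle\theta_lf\rangle
-\beta(j+1)\langle f\,\tilde h(v_{j+1})\rangle .
\]
So each derivative along $h$ either becomes a derivative along some $e_l$, or adds
one variable together with a factor bounded by $C\delta_{j+1}$.

The functions inside the brackets do not depend on $s$, and derivatives commute,
so we may iterate. If $j+k'\le J$, then $\partial_h^{k'}\langle f\rangle$ is a sum
of a bounded number of terms
\begin{equation}\label{eq:terms}
\partial_{e_{l_1}}\cdots\partial_{e_{l_{k'-i}}}\langle\tilde f\rangle,\qquad
|\tilde f|\le C|f|\,\delta_{j+1}\cdots\delta_{j+i},\qquad 0\le i\le k'.
\end{equation}

Apply this to eq.(\ref{eq:second}), with $j=1$ and $k'=k-2$. There
$|f|\le C\delta_1^2$, so $|\tilde f|\le C\Delta_1\Delta_{i+1}$. By the
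Cauchy--Schwarz inequality and eq.(\ref{eq:volume}),
$\langle|\tilde f|\rangle\prec n^{-1/2-i/4}$. By eq.(\ref{eq:ibp}), the term
(\ref{eq:terms}) is
\[
\prec n^{-1/2-i/4-(k-2-i)/2}\le n^{-1/2-(k-2)/4}.
\]
This proves eq.(\ref{eq:gainF}) with $\gamma=1/4$.

Lastly, apply it to eq.(\ref{eq:fr}), with $j=r-1$ and $k'=k$. Removing points
from an affine span can only increase the distance to it, so
$\delta_{j+1}\cdots\delta_{j+i}\le\Delta_i(v_j,\dots,v_{j+i})$. Hence
$\langle|\tilde f|\rangle\prec\omega^rn^{-i/4}$, and eq.(\ref{eq:ibp}) gives
eq.(\ref{eq:gainK}).

\subsection{Proof of Lemma \ref{lem:random}}

Expand each $\ell_i=Y_i-K$. Consider a term of total order $k$ with $r$ arguments
$K$ and $k-r$ arguments of the form $Y_i$. Put $l=\min(2,k-r)$.

Replace the first $l$ of the $Y_i$ by $\sum_{a\le n^\epsilon}u_a(X_i)h_a$. Discard
the event on which the product of the norms of the other $Y_i$ exceeds
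$n^\epsilon$. These changes cost $O(n^{-\infty})$, by Lemma \ref{lem:interp}, the
moment condition, and the boundedness of $D^k\Phi$. A product of at most two
variables $u_a(X_i)$ has mean absolute value at most one. Hence the contribution
of the term is at most
\[
n^{3\epsilon}\sup_{a_1,\dots,a_l}
\|\partial_{a_1}\cdots\partial_{a_l}\partial_K^r\Phi\|_{(k-r-l)}+O(n^{-\infty}).
\]

If $r=0$ and $k\ge4$, then $l=2$, and eq.(\ref{eq:mixF}) bounds the supremum by
$Cn^{-3/2-(k-4)\gamma}$. If $r\ge1$ and $k\ge3$, then $r+l\ge3$, and
eq.(\ref{eq:mixK}) bounds it by
\[
Cn^{r\epsilon-(r+l)/2-(k-r-l)\gamma}\le Cn^{k\epsilon-3/2-(k-3)\gamma}.
\]
These two bounds prove eq.(\ref{eq:high}). The second, with $k=3$, proves
eq.(\ref{eq:third}).

\subsection{Proof of Lemma \ref{lem:KK}}

Put $m=n-1$ and $S=S_m$. The quantity to be estimated is $\beta E[\Var_S(K)]$.
Since $K=\xi_m/\sqrt m-S/m$ and $\xi_m\in\HH_0$,
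\[
\Var_S(K)\le\frac2m\|\xi_m\|^2Q(S)+\frac2{m^2}\Var_S(S).
\]
The event $\|\xi_m\|^2>n^\epsilon$ contributes $O(n^{-\infty})$ to the mean of the
first term. By eq.(\ref{eq:Q}), that mean is therefore $O(n^{-3/2+\epsilon})$.

In the second term, Lemma \ref{lem:local} allows us to use the law proportional
to $e^{\beta S}\varphi$ on the whole of $W$. Let $S^*=\max_WS$. We have
$S\ge S^*-1$ within distance $1/(1+C\|S\|)$ of a maximizer. By (A2), this law
gives the set $\{S^*-S>t\}$ probability at most
$C(1+\|S\|)^{d_0}e^{-\beta t}$. Integrating the tail bound, we see that the
variance of $S$ is at most $C\log^2(2+\|S\|)$, whose mean is $O(\log^2n)$. The
second term thus has mean $O(n^{-2}\log^2n)$, and the lemma follows.

\end{document}
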